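# Sequential anomaly detection with observation control when the assumed number of anomalies is wrong

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Gap rule identifies the anomalous processes among $M$, of which $K$ are sampled at a time, on the premise that exactly $L$ are anomalous. We determine how long it runs when this premise is false and sampling follows the asymptotically optimal ordering rule. The processes are homogeneous, and their log-likelihood ratios have all exponential moments. Suppose that the design favors sampling the suspected anomalies (the other case is its mirror image), and let the nominal error probability $\gamma$ vanish. With more than $L$ anomalies, the wrong answer comes at the nominal time if $K\le L$, and after a time of order $|\log\gamma|^2$ if $K>L$. With fewer than $L$ anomalies, the time is of order $|\log\gamma|^2$ under full sampling, but it is $\gamma^{-\kappa+o(1)}$ for every $K<M$. We identify $\kappa$ as the value of a convex program and, for Gaussian mean shifts, as an explicit product. When the preference of the design is strict, we also find the best error exponent against extra anomalies among all asymptotically optimal procedures that may abstain.**

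Index Terms — Anomaly detection, sequential design of experiments, misspecification, large deviations, rank-based particle systems.

## I. Introduction

A search for anomalous processes often starts from a count. For example, a diagnostic may report that two components of a system have failed without saying which. The count can shorten the search considerably, especially when only a few components can be inspected at a time. If it is wrong, however, a procedure that relies on it cannot answer correctly, and its running time may be the only warning that the user receives. We ask how long such a procedure takes to give its wrong answer.

When the count is right, the problem is well understood. The Gap rule stops once the $L$ largest log-likelihood ratios are far enough from the others. Its asymptotic optimality was shown in [3] under full sampling, and in [2] for homogeneous processes sampled by an ordering rule. Heterogeneous processes are treated in [1], [4]–[6], second-order optimality under full sampling in [7], and composite hypotheses in [8]. Tsopelakos, Fellouris and Veeravalli [1, Sec. V] caution that the count may be misspecified, and mention the case of two assumed anomalies and one actual anomaly. To our knowledge, the behavior of the procedure in this situation has not been analyzed.

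We carry out this analysis for homogeneous processes whose log-likelihood ratios have all exponential moments, for every sampling budget and every wrong count. For a design that favors the suspected anomalies, the stopping time grows with the threshold $d\sim|\log\gamma|$ as follows.

| Number of anomalies | $K\le L$ | $L<K<M$ | $K=M$ |
|---|---|---|---|
| fewer than $L$ | $e^{(\kappa+o(1))d}$ | $e^{(\kappa+o(1))d}$ | $d^2$ |
| more than $L$ | $d$ | $d^2$ | $d^2$ |

Thus, leaving a single process unobserved at each step turns a quadratic time into an exponential one. Our main result is the exact value of $\kappa$. When several anomalies are missing, the cheapest way to stop need not move their impostors together: they may leave the other processes one after another.

The exponent governs large gaps in a system of random walks in which only the highest ones move. For rank-based Brownian particles with equal variances, the stationary gaps are independent exponentials [9]. Here the unsampled particles have no variance. Explicit results for degenerate Brownian systems are available for three particles [10], whereas our formula covers any number of random walks. For $K=1$ it reduces to the exponent one, familiar from false alarms of the CUSUM test [11]. Our proof looks back to last idle times, as in queueing theory [12], and uses optimal paths with several linear pieces, as are known for reflected Brownian motion [13].

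Section II describes the procedure, and Section III states the results. Section IV studies the exponent. The remaining proofs are in Section V, and Section VI discusses limitations.

## II. Problem formulation

There are $M$ channels, and $A\subseteq[M]=\{1,\dots,M\}$ is the set of anomalous ones. Observations are independent, with density $g$ in the channels of $A$ and density $f$ in the others. The two densities are distinct, have the same support, and satisfy

$$\psi(\theta)=\log\int g^\theta f^{1-\theta}\,d\nu<\infty\quad\text{for every }\theta\in\mathbb R.\tag{1}$$

This covers Gaussian mean shifts, Poisson counts and finite alphabets. The function $\psi$ is the cumulant generating function of $Y=\log(g/f)(X)$ under $f$. It is smooth and strictly convex, and it vanishes at 0 and 1. The Kullback–Leibler numbers are $I=\psi'(1)$ and $D=-\psi'(0)$.

### A. The procedure

Fix a budget $1\le K\le M$ and an assumed count $1\le L<M$. Let $\Lambda_i(n)$ be the log-likelihood ratio (LLR) of the observations taken from channel $i$ up to time $n$. We rank the LLRs as $\Lambda_{(1)}(n)\ge\dots\ge\Lambda_{(M)}(n)$, breaking ties by a fixed order. The Gap rule stops at

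$$T=\inf\{n\ge1:\Lambda_{(L)}(n)-\Lambda_{(L+1)}(n)\ge d\},\qquad d=|\log\gamma|+\log(L(M-L)),\tag{2}$$

and reports the set $\Delta$ of the $L$ highest channels.

We assume throughout that

$$(M-L)I\ge LD.\tag{3}$$

The deterministic sampling rule of [1] then coincides with the rule of [2, (17)]. At step $n+1$ it samples the channels whose ranks at time $n$ are

$$h+1,\dots,h+K,\qquad h=(L-K)^+.\tag{4}$$

We call this the *ordering rule* and use it unless another rule is named. If (3) fails, the rule of [1], [2] is the mirror image of (4). Our results then apply after exchanging $f$ with $g$, $L$ with $M-L$, and $A$ with its complement.

When $|A|=L$, it is known [2, Thm. 3], [6] that $P_A(\Delta\ne A)\le\gamma$ and that, as $\gamma\to0$,

$$E_A[T]\sim\frac dJ,\qquad J=xI+yD,\quad x=\min\{K/L,1\},\quad y=\frac{(K-L)^+}{M-L}.\tag{5}$$

This is the optimal first-order performance. We study $T$ when $|A|\ne L$.

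### B. Notation

We let sampling continue indefinitely and write $\Lambda_i(n)=W_i(N_i(n))$. Here $N_i(n)$ counts the samples from channel $i$, and the $W_i$ are independent random walks with drift $\mu_i=I$ for $i\in A$ and $\mu_i=-D$ otherwise. Given the history $\mathcal F_n$, the unused increments of these walks are independent and have their original laws.

Set
$$\omega(n)=\max_{i\in[M]}\max_{r\le n}|W_i(r)-\mu_ir|.$$
By Chernoff's bound, $P_A(\omega(n)>\delta n)$ decays exponentially in $n$ for every $\delta>0$. In particular, $\omega(n)=o(n)$ almost surely.

## III. Main results

### A. Fewer anomalies than assumed

Suppose that $|A|<L$ and $K<M$, and set

$$q=\max\{|A|,h\},\qquad j=L-q,\qquad k=h+K-q,\qquad m=M-q.\tag{6}$$

Then $1\le j\le k<m$. We will see that $q$ channels, including all the anomalies, eventually stay on top. The $k$ highest of the other $m$ channels are sampled, and stopping requires $j$ of them to separate from the rest.

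For $\theta\in\mathbb R^j$ and $i\in[j]$, define

$$\eta_i=\frac{\theta_1+\dots+\theta_i}{m-i},\qquad H_i(\theta)=\sum_{l=1}^i\psi(\theta_l)+(k-i)\,\psi(-\eta_i),\tag{7}$$

and let

$$\kappa=\max\{\theta_1+\dots+\theta_j:\ \theta\in[0,\infty)^j,\ H_i(\theta)\le0\text{ for all }i\in[j]\}.\tag{8}$$

**Theorem 1:** Assume (1) and (3), and let $|A|<L$ and $K<M$. Then $0<\kappa\le j$ and, as $\gamma\to0$,

$$\frac{\log T}{|\log\gamma|}\to\kappa\ \text{ in }P_A\text{-probability},\qquad E_A[T]=\gamma^{-\kappa+o(1)}.$$

If one anomaly is missing, then $j=1$ and $\kappa$ is the positive root of
$$\psi(\kappa)+(K-L)^+\,\psi\Big(-\frac{\kappa}{M-L}\Big)=0.$$
For $K\le L$ this root is 1, whatever the densities. For any $|A|<L$, the exponent is nonincreasing in $K$ over $L\le K<M$, since only $k$ changes and $\psi(-\eta_i)\ge0$.

### B. The remaining cases

For $1\le r<a$, consider $a$ independent standard Brownian motions started at zero. Let $\tau_{a,r}$ be the first time at which the $r$th largest exceeds the $(r+1)$th largest by 1. It is positive and finite almost surely.

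**Theorem 2:** Assume (1) and (3). Under $P_A$, as $\gamma\to0$:

(i) If $|A|\ge L\ge K$, then $T/d\to L/(KI)=1/J$ almost surely.

(ii) If $|A|>L$ and $K>L$, then $\psi''(1)\,T/d^2$ converges in law to $\tau_{\min\{K,|A|\},\,L}$.

(iii) If $|A|<L$ and $K=M$, then $\psi''(0)\,T/d^2$ converges in law to $\tau_{M-|A|,\,L-|A|}$.

Consider a deadline that grows faster than $d$ but more slowly than $d^2$. When $K>L$, (5) and Theorems 1 and 2 show that the probability of meeting it tends to one if the count is right and to zero otherwise. When $K\le L$, the deadline exposes missing anomalies but not extra ones.

The quadratic delay in (ii) depends on the sampling rule. For $K>L$, the probabilistic rule of [1], with its uniform choice of design, samples the $L$ highest channels and a uniformly random set of $K-L$ others. It has the same first-order performance when the count is right.

**Proposition 1:** Assume (1), $|A|>L$ and $L<K<M$. Under this probabilistic rule, $T/d\to1/((1-y)I)$ almost surely as $\gamma\to0$.

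### C. Procedures that may abstain

The boundary $K=L$ is not peculiar to the Gap rule. Consider any procedure that samples $K$ channels at a time and, upon stopping, either reports a set of size $L$ or abstains. Call a family of such procedures *efficient* if, whenever $|A|=L$:

- it reports a wrong set with probability at most $\gamma$;
- it reports $A$ with probability tending to one;
- its expected stopping time is asymptotic to $d/J$.

Let $\pi_\gamma$ be the largest probability of reporting a set, over all $A$ with $|A|>L$.

**Theorem 3:** Assume (1) and strict inequality in (3), and set $\rho=yD/J$. Every efficient family has $\pi_\gamma\ge\gamma^{\rho+o(1)}$, and some efficient family has $\pi_\gamma=\gamma^{\rho+o(1)}$.

Thus, polynomially small error against extra anomalies is available at no first-order cost exactly when $K>L$.

## IV. The exponent

### A. The maximizer

The functions $H_i$ are convex. For $l\le i$, the derivative with respect to $\theta_l$ is

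$$\partial_lH_i=\psi'(\theta_l)-\frac{k-i}{m-i}\,\psi'(-\eta_i).\tag{9}$$

At the origin this equals $-D(m-k)/(m-i)<0$. Hence $(\epsilon,\dots,\epsilon)$ satisfies all the constraints in (8) strictly for small $\epsilon>0$, and $\kappa>0$. If $\theta$ is feasible with sum $S$, Jensen's inequality gives $j\psi(S/j)\le H_j\le0$, so $S\le j$. The maximum is therefore attained, and $\kappa\le j$.

With $\eta_0=H_0=0$, substitution in (7) shows that

$$H_i=H_{i-1}\quad\text{when }\theta_i=-\eta_{i-1}.\tag{10}$$

**Lemma 1:** A maximizer of (8) satisfies $0<\theta_1\le\dots\le\theta_j$. At this point there are $t_1,\dots,t_j\ge0$ with $t_iH_i=0$ such that the numbers
$$z_{l,i}=\sum_{r=l}^i t_r\,\partial_lH_r,\qquad 1\le l\le i\le j,$$
are nonnegative, and $z_{l,j}=1$ for every $l$.

*Proof:* If the first claim fails, then for some $i<j$ either $\theta_i>\theta_{i+1}$ or $\theta_1=\dots=\theta_i=0<\theta_{i+1}$. Move $\theta_i$ and $\theta_{i+1}$ slightly toward each other, preserving their sum. This leaves $H_1,\dots,H_{i-1}$ unchanged and strictly decreases $H_{i+1},\dots,H_j$.

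The constraint $H_i\le0$ is preserved as well. In the first case, this follows from (10) and convexity in $\theta_i$. In the second, it follows from $\partial_iH_i(0)<0$. We can now increase $\theta_j$, which enters only $H_j$, contradicting maximality.

Since a strictly feasible point exists and $\theta>0$, the Karush–Kuhn–Tucker (KKT) conditions give $t_i\ge0$ with $t_iH_i=0$ and $z_{l,j}=1$. For $l\le i<r$, monotonicity of $\theta$ gives $\partial_lH_r\le\partial_iH_r$. Hence
$$z_{l,i}=1-\sum_{r>i}t_r\partial_lH_r\ \ge\ 1-\sum_{r>i}t_r\partial_iH_r=t_i\,\partial_iH_i.$$
If $t_i>0$, then $H_i=0$, and (10) with convexity gives $\partial_iH_i\ge0$. ∎

These multipliers describe a way to stop. In stage $i$, which lasts about $t_id$ steps, $i$ impostors are detached from the other non-anomalous channels. At its end, the $l$th impostor leads those channels by about $z_{l,i}d$.

### B. Gaussian channels

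**Proposition 2:** Let $f$ and $g$ be Gaussian with a common variance and distinct means. In the setting of Theorem 1, put $v=M-\max\{K,L\}$. Then

$$\kappa=\frac{M-L}{2}\left(\prod_{s=M-L}^{M-L+j-1}\frac{s(s+1)+v}{s(s+1)-v}-1\right),\qquad j=\min\{L-|A|,K\}.\tag{11}$$

*Proof:* Here $\psi(\theta)/D=(\theta-\frac12)^2-\frac14$ and $v=m-k$. Set $\zeta_0=\frac12$ and, with $s=m-i\ge v$, define
$$\zeta_i=\zeta_{i-1}\frac{s(s+1)+v}{s(s+1)-v},\qquad\theta_i=\tfrac12+s\zeta_i-(s+1)\zeta_{i-1}.$$
Summation gives $\eta_i=\zeta_i-\frac12$. Therefore
$$\begin{aligned}(H_i-H_{i-1})/D&=(s\zeta_i-(s+1)\zeta_{i-1})^2+(s-v)\zeta_i^2-(s+1-v)\zeta_{i-1}^2\\&=(\zeta_i-\zeta_{i-1})\big[(s^2+s-v)\zeta_i-(s^2+s+v)\zeta_{i-1}\big]=0,\end{aligned}$$
so every $H_i$ vanishes. Also $\theta_1=(m-1)\eta_1>0$ and, for $i<j$,
$$\theta_{i+1}-\theta_i=2v\zeta_i\left[\frac{s-1}{s(s-1)-v}-\frac{s+1}{s(s+1)+v}\right]>0,$$
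because the first fraction exceeds $1/s$ and the second is less than $1/s$.

By (10) and strict convexity, $\partial_iH_i>0$. The triangular system $\sum_{i\ge l}t_i\partial_lH_i=1$, $l\in[j]$, thus has a unique solution, with $t_j>0$. Subtracting consecutive equations gives
$$t_l\,\partial_lH_l=(\psi'(\theta_{l+1})-\psi'(\theta_l))\sum_{i>l}t_i,$$
so all $t_l$ are positive. The KKT conditions hold, and by convexity $\kappa=(m-j)\eta_j$, which is (11). ∎

### C. An illustration

The simulation in [1] uses Gaussian channels with $M=10$ and $K=5$. For that design, (11) gives the following exponents, regardless of the size of the mean shift.

| Assumed count $L$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| one anomaly missing | 0.529 | 0.597 | 0.686 | 0.811 | 1 |
| two anomalies missing | – | 1.138 | 1.311 | 1.558 | 1.946 |

With two assumed anomalies and one actual anomaly, the expected time is $\gamma^{-40/67+o(1)}$.

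The effect of successive departures appears already for $M=4$, $K=L=2$ and $A=\emptyset$. Raising two LLRs by $d$ together, above two frozen ones, has exponent 2. Formula (11) gives $9/5$. It is cheaper to detach one channel first, while the second sensor is still driving the other three down.

## V. Proofs

### A. A particle system

Consider $m$ particles with positions $\xi_1(n),\dots,\xi_m(n)$. At each step the $k$ highest are displaced and the others rest. The first lemma is deterministic, and holds for any $0\le k<m$ and any tie-breaking. It expresses the equalizing effect of ordering rules that is also used in [2], [6].

**Lemma 2:**

(a) Suppose that the initial positions are within $w$ of each other and that no displacement up to time $n$ exceeds $w$ in absolute value. A particle that rests at step $n$ is then, at time $n$, at most $w$ above every other particle.

(b) Let $\mu<0$. Suppose that, up to time $n$, the sum of the first $r$ displacements of each particle is always within $\omega$ of $\mu r$. Then
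$$\max_l\xi_l(n)\le\max_l\xi_l(0)+\frac km\,\mu n+5\omega+2|\mu|.$$

*Proof:* Let $b(n)$ be the $(k+1)$th largest position. It is nonincreasing, because $m-k$ particles at or below it rest. If displacements are bounded by $w$, a particle that has moved by time $n$ is therefore at or above $b(n)-w$.

In (a), the same holds for particles that have never moved. Every particle is thus at or above $b(n-1)-w$ at time $n$, whether or not it moves at step $n$. A particle that rests at that step is at or below $b(n-1)$.

In (b), we may take $k\ge1$, $\max_l\xi_l(0)=0$ and $w=|\mu|+2\omega$. By time $s\ge1$, some particle has moved at least $ks/m$ times. Hence $b(s)\le k\mu s/m+\omega+w$, and this also holds for $s=0$. A particle that last rested at step $s$ is, at time $n$, at or below
$$b(s-1)+\mu(n-s)+2\omega\le\frac km\,\mu(n-1)+3\omega+w.$$
A particle that never rested is at or below $\mu n+\omega$. ∎

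The maximum is at least the average. So if (b) applies with $\omega=o(n)$, then

$$\max_l\xi_l(n)/n\to k\mu/m.\tag{12}$$

This conclusion is immediate for $k=m$ as well.

In the next two lemmas, $j,k,m$ are given by (6), and displacements are independent with the law of $Y$ under $f$. Let $G(n)$ be the gap between the $j$th and $(j+1)$th largest positions.

**Lemma 3:** Let $\theta\ge0$ have sum $S$ and satisfy $H_i(\theta)<0$ for all $i$. There is a constant $C_\theta$ such that, whenever the initial positions are within $w$ of each other, for every $n$,
$$P\big(G(n)\ge d,\text{ all displacements up to time }n\text{ lie in }[-w,w]\big)\le C_\theta\,e^{-S(d-jw)}.$$

*Proof:* On this event, consider the $j$ highest particles at time $n$ and the last step at which each rested, taken as 0 if it never did. Label them $1,\dots,j$ so that these times satisfy $n_1\le\dots\le n_j\le n_{j+1}:=n$. Put $V_0=0$ and
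$$V_i=\sum_{l\le i}\theta_l\xi_l-\eta_i\sum_{l>i}\xi_l.$$
Then $V_j(n)\ge Sd$, and
$$V_i-V_{i-1}=(\theta_i+\eta_{i-1})\Big(\xi_i-\frac1{m-i}\sum_{l>i}\xi_l\Big).$$
At time $n_i$ the right side is at most $Sw$, by Lemma 2(a) or by the initial condition. Telescoping gives

$$\sum_{i=1}^j\big[V_i(n_{i+1})-V_i(n_i)\big]\ge S(d-jw).\tag{13}$$

Moreover, particles $1,\dots,i$ move at every step in $(n_i,n_{i+1}]$.

Now fix a labeling and deterministic times $n_1\le\dots\le n_j\le n$. Whenever particles $1,\dots,i$ move, exactly $k-i$ others move, and the movers are determined by the past. Thus
$$E\big[\mathbf 1\{1,\dots,i\text{ move at step }r\}\,e^{V_i(r)-V_i(r-1)}\mid\text{past}\big]\le e^{H_i}.$$
By iterated conditioning and Markov's inequality, the required moves and (13) occur together with probability at most
$$e^{-S(d-jw)}\prod_ie^{(n_{i+1}-n_i)H_i}.$$
Summing over labelings and times proves the claim with $C_\theta=m!\prod_i(1-e^{H_i})^{-1}$. ∎

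**Lemma 4:** For every $\epsilon>0$ there is a constant $C$ with the following property, for all large $d$ and uniformly in the initial positions. With probability at least $e^{-(\kappa+\epsilon)d}$, the gap $G$ reaches $d$ within $Cd$ steps, and until then no particle exceeds the initial maximum by more than $Cd$.

*Proof:* Take $\theta$, $t_i$ and $z_{l,i}$ from Lemma 1, set $z_{i,i-1}=0$, and fix $\beta>0$. Since $E_fe^Y=1$ and $Y$ is not identically zero, there are $0<a<a'$ and $p>0$ with $P_f(a\le Y\le a')\ge p$ and $P_f(Y<0)\ge p$.

We build the event in $j$ stages. Stage $i$ begins by naming the particle of rank $i$ *leader* $i$. The $m-i$ particles that are not leaders form the *pack*. The *lead* of a leader is its position minus the highest position in the pack. We show inductively that stage $i$ can be made to end with

$$\text{lead of leader }l\ \ge\ (z_{l,i}+\beta/2)\,d,\qquad l\le i.\tag{14}$$

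In particular, the leaders hold the top ranks when the next stage begins. Each stage has two parts.

*First part.* For $\lceil\beta d/a\rceil$ steps, require all displacements of leaders to lie in $[a,a']$ and all displacements in the pack to be negative. This has conditional probability at least $p^{k\lceil\beta d/a\rceil}$. Since $i\le k$, the leaders move at every such step. Afterwards, leader $l$ has lead at least $(z_{l,i-1}+\beta)d$ for every $l\le i$.

*Second part.* This lasts $N=\lfloor t_id\rfloor$ steps. Give each particle a fresh sequence of displacements. Under a new law $Q$, tilt each displacement of leader $l$ by $e^{\theta_lY-\psi(\theta_l)}$, and each displacement in the pack by $e^{-\eta_iY-\psi(-\eta_i)}$. Their means become $\psi'(\theta_l)$ and $\psi'(-\eta_i)<0$.

By Kolmogorov's inequality, with $Q$-probability at least $1/2$ all partial sums of length at most $N$ are within $d^{2/3}$ of their means. Suppose that this happens. If the leads are positive before step $r\le N$, then through step $r$ the movers are the leaders and the $k-i$ highest members of the pack. By Lemma 2(b) and (9), the lead of leader $l$ after step $r$ is at least
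$$(z_{l,i-1}+\beta)d+r\,\partial_lH_i-O(d^{2/3}).$$
The number $z_{l,i-1}d+r\,\partial_lH_i$ lies between $z_{l,i-1}d$ and $z_{l,i}d$, both nonnegative. By induction on $r$, the leads stay positive, and (14) holds at the end. No particle rises by more than $O(d)$.

On the same event, the log-likelihood ratio of $Q$ to $P$, computed from the displacements actually used, is
$$N\sum_{l\le i}\theta_l\,\partial_lH_i-NH_i+O(d^{2/3}),$$
and $NH_i=0$. Consider the trajectories that satisfy (14), obey the bound on the rise, and have log-likelihood ratio at most $(t_i\sum_{l\le i}\theta_l\partial_lH_i+\beta)d$. They have $Q$-probability at least $1/2$, and hence $P$-probability at least
$$\tfrac12\exp\Big\{-\Big(t_i\sum_{l\le i}\theta_l\partial_lH_i+\beta\Big)d\Big\}.$$

*Conclusion.* Since $z_{l,j}=1$, the last stage ends with $G\ge d$. Also,
$$\sum_it_i\sum_{l\le i}\theta_l\partial_lH_i=\sum_l\theta_lz_{l,j}=\kappa.$$
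The stages take $O(d)$ steps and all succeed with probability at least
$$\exp\{-\kappa d-j\beta(1+k|\log p|/a)d-O(1)\}.$$
Taking $\beta$ small completes the proof. ∎

### B. Proof of Theorem 1

Set $\delta=\min\{I,D\}/(16M)$ and $\Lambda_{(0)}=+\infty$. Let $\mathcal E_n\in\mathcal F_n$ be the event that
$$\Lambda_{(q+1)}(n)\le-4\delta n,\qquad\Lambda_{(q)}(n)\ge-\delta n,\qquad\Lambda_i(n)\ge-\delta n\ \text{ for all }i\in A.$$
On this event the $q$ highest channels include $A$.

**Lemma 5:** If $|A|<L$, $n\ge2M$ and $\omega(n)\le\delta n$, then $\mathcal E_n$ occurs.

*Proof:* Up to time $n$, the LLRs in $A$ are at least $-\delta n$, and the others are at most $\delta n$. The $h$ highest channels are not sampled, so $\Lambda_{(h)}$ never falls below zero. This gives the last two conditions.

Suppose that $\Lambda_{(q+1)}(n)>-4\delta n$. For $i\notin A$ and $s\le n$ we have $\Lambda_i(s)\ge\Lambda_i(n)-2\delta n$. It follows that $\Lambda_{(q+1)}(s)>-6\delta n$ for all $s\le n$. Also $\Lambda_{(q+1)}(s)\le\delta n$, because $q+1>|A|$.

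Rank $q+1$ is always sampled, since $h<q+1\le L\le h+K$. Each of the first $n$ steps therefore samples a channel whose current LLR is at most $6\delta n$ in absolute value. Such a channel has been sampled at most $7\delta n/\min\{I,D\}$ times before. Hence $n\le M+7n/16$, which is false for $n\ge2M$. ∎

We use the following coupling. At a fixed time when the set $B$ of the $q$ highest channels contains $A$, start the particle system from the other $m$ LLRs and drive it with their unused increments. As long as $B$ stays on top, (4) shows that these LLRs coincide with the particles, and the gap in (2) equals $G$.

*Lower bound.* Fix $0<\kappa'<\kappa$. By mixing a maximizer of (8) with a strictly feasible point, we find $\theta$ as in Lemma 3 and $\epsilon>0$ with $S(1-j\epsilon)>\kappa'$. Let $n_0=\lceil\sqrt d\rceil$. With probability tending to one:

- $\omega(n)\le\delta n$ for all $n\ge n_0$;
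- all increments used up to time $e^{\kappa'd}$ lie in $[-\epsilon d,\epsilon d]$, by (1) and a union bound.

On this event all LLRs are $O(\sqrt d)$ up to time $n_0$. For large $d$, therefore, $T>n_0$ and the LLRs at time $n_0$ are within $\epsilon d$ of each other.

The top set $B$ does not change after $n_0$. Indeed, by Lemma 5, leaving it at step $n$ would require an increment larger than $3\delta n$ in absolute value, whereas increments up to time $n$ are at most $\max\{I,D\}+2\delta n$.

Applying Lemma 3 conditionally on $\mathcal F_{n_0}$, and summing over time, gives
$$P_A(T\le e^{\kappa'd})\le o(1)+C_\theta\,e^{\kappa'd-S(1-j\epsilon)d}\to0.$$
This proves the lower bound in probability, and hence in expectation.

*Upper bound.* Fix $\epsilon>0$, take $C$ from Lemma 4, and let $b=\lceil Cd\rceil$. Let $n\ge d^2$, and condition on $\mathcal F_n$ with $\mathcal E_n$ occurring.

The next $b$ unused increments of the channels in $B$ have total absolute value of mean $O(d)$. For large $d$, this total is at most $\delta n$ with probability at least $1/2$. That event is independent of the event in Lemma 4 for the coupled system. If both occur, then until $G$ reaches $d$, the channels in $B$ stay at or above $-2\delta n$, and the others stay at or below $-4\delta n+Cd<-2\delta n$. The coupling thus persists, and the gap in (2) reaches $d$ within $b$ steps with conditional probability at least $p_d=\frac12e^{-(\kappa+\epsilon)d}$.

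Applying this to consecutive blocks of length $b$, we obtain for $N\ge d^2$
$$P_A(T>2N)\le\sum_{n\ge N}P_A(\mathcal E_n^c)+(1-p_d)^{\lfloor N/b\rfloor}.$$
The first term decays exponentially in $N$, by Lemma 5. Summing over $N$ gives $E_A[T]\le2d^2+O(1)+2b/p_d$. As $\epsilon$ is arbitrary, $\limsup d^{-1}\log E_A[T]\le\kappa$. Markov's inequality gives the upper bound in probability. ∎

### C. Proofs of Theorem 2 and Proposition 1

**Lemma 6:** Let $|A|\ge L$ and $a=\min\{|A|,h+K\}$. Almost surely, the set of the $a$ highest channels is eventually a fixed subset of $A$.

*Proof:* Let $a'$ be the number of anomalous channels that are sampled infinitely often. Their LLRs tend to infinity, and all other LLRs are bounded above.

Suppose that $a'<a$, and let $r=\max\{a',h\}+1$. Then $h<r\le a$, so rank $r$ is always sampled. The sequence $\Lambda_{(r)}(n)$ is bounded above because $r>a'$, and below because $r\le|A|$. This is impossible, since each $W_i$ visits a bounded interval only finitely often. Thus the $a$ highest channels are eventually all anomalous, which settles the case $a=|A|$.

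Otherwise $a=h+K$, and lower ranks are not sampled. Let $p>0$ be the probability that an anomalous walk stays positive after time zero. Whenever the $a$ highest channels are anomalous, the conditional probability that none of them ever falls below its present value is at least $p^a$. In that case the top set never changes. By Lévy's zero–one law, it is eventually constant almost surely. ∎

*Proof of Theorem 2:* In (i) we have $a=L$. Once the top set is fixed, the other LLRs are frozen. The negatives of the top $L$ LLRs form a particle system in which the $K$ highest move, with drift $-I$. By (12), the gap divided by $n$ tends to $KI/L$, which gives (i).

In (ii) we have $h=0$ and $L<a\le K$. Once the top set is fixed, its members are sampled at every step. Fix $n_0$ and suppose that the $a$ highest channels at that time are anomalous. Let $T'$ be the first time from $n_0$ on at which their $L$th gap would reach $d$ if all of them were sampled continuously.

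Their common drift cancels from the gap, and their starting values are $o(d)$. Given $\mathcal F_{n_0}$, Donsker's theorem therefore shows that $\psi''(1)T'/d^2$ converges in law to $\tau_{a,L}$. The hitting time is almost surely a continuous functional here, since by Blumenthal's zero–one law the Brownian gap exceeds 1 immediately after reaching it.

We have $T=T'$ unless $T<n_0$ or the top set has not settled by $n_0$. Letting $d\to\infty$ and then $n_0\to\infty$ proves (ii).

In (iii) all channels are sampled, and $A$ eventually occupies the top ranks. The same argument applies to the $(L-|A|)$th gap among the other $M-|A|$ walks. ∎

*Proof of Proposition 1:* Every channel is sampled infinitely often, so the top $L$ are eventually all anomalous. While they form a given set $B\subset A$, the differences $\Lambda_i-\Lambda_{i'}$, for $i\in B$ and $i'\notin B$, evolve as a vector random walk. Its smallest coordinate drift is $(1-y)I>0$.

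With positive probability, an increment of this walk is positive in every coordinate. Requiring enough such increments at the start and then using the strong law shows that, with positive probability, all coordinates remain above their initial values forever. By Lévy's zero–one law, the top set is eventually constant. The gap divided by $n$ then tends to $(1-y)I$. ∎

### D. Proof of Theorem 3

Let $(T,\Delta)$ belong to an efficient family, and fix $|A|=L$. Wald's identity and data processing for relative entropy, as in [14, Lemma 1], give for every $B\subseteq[M]$

$$I\sum_{i\in A\setminus B}E_AN_i(T)+D\sum_{i\in B\setminus A}E_AN_i(T)\ \ge\ P_A(\Delta=A)\log\frac1{P_B(\Delta=A)}-\log2.\tag{15}$$

Let $U$ and $V$ be the averages of $E_AN_i(T)$ over $A$ and over its complement. Averaging (15) over the sets $B$ obtained from $A$ by one exchange gives
$$IU+DV\ge(1-o(1))d=(xI+yD)E_A[T]-o(d).$$
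The sampling constraint gives
$$LU+(M-L)V=K\,E_A[T]=(Lx+(M-L)y)E_A[T].$$
Eliminating $U$ and using $(M-L)I>LD$, we obtain $V\le yE_A[T]+o(d)$. Some $i\notin A$ therefore satisfies $D\,E_AN_i(T)\le(\rho+o(1))d$. Taking $B=A\cup\{i\}$ in (15) yields $\pi_\gamma\ge\gamma^{\rho+o(1)}$.

If $K\le L$, then $\rho=0$, and the Gap rule attains this bound because $\pi_\gamma\le1$.

Now let $K>L$, and use the Gap rule with ordering. When $|A|=L$, Lemma 6 and (12) give $\Lambda_{(L)}(n)/n\to I$ and $\Lambda_{(L+1)}(n)/n\to-yD$ almost surely. Hence $\Lambda_{(L+1)}(T)/d\to-\rho$. Let the procedure abstain unless
$$\Lambda_{(L+1)}(T)\le-(\rho-\epsilon_\gamma)d.$$
If $\epsilon_\gamma\to0$ slowly enough, it is efficient, by (5).

When $|A|>L$, any report omits an anomalous channel, whose LLR must be at most $-(\rho-\epsilon_\gamma)d$. For $i\in A$, the process $e^{-\Lambda_i(n)}$ is a nonnegative martingale with mean one. The maximal inequality gives $\pi_\gamma\le Me^{-(\rho-\epsilon_\gamma)d}$. ∎

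## VI. Discussion

Ordering rules were designed to keep the evidence balanced across channels and so to stop early. For the homogeneous channels considered here, the same balancing postpones a wrong answer exponentially when an assumed anomaly is absent. With $L<K<M$, it also postpones a wrong answer quadratically when there is an extra anomaly, whereas the probabilistic rule stops in linear time. This gives a further reason for the preference for ordering expressed in [1].

Some tail condition is needed in Theorem 1. If $M=2$, $K=L=1$ and $A=\emptyset$, one increment below $-2d$ stops the procedure. Then $E_A[T]\le1/P_f(Y\le-2d)$, which is polynomial in $d$ when $Y$ has a polynomial left tail.

We have not determined the factor $\gamma^{o(1)}$ in Theorem 1, or the corresponding exponent for the probabilistic rule. Heterogeneous channels also remain open. There the division of the budget depends on which channels are currently the impostors.
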